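# Reactive Replacement Probabilities of Optimal Policies Under Environment-Driven Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how likely it is that an optimally maintained unit ends its life in an unplanned, reactive replacement. The setting is the model of Ulukus, Kharoufeh and Maillart, in which a finite Markov environment modulates the degradation rate and the wear between inspections is exponential. Preventive and reactive replacements cost $c_1$ and $c_2>c_1$. We prove that under the optimal threshold policy the discounted probability of a reactive replacement, taken over the unit's entire remaining life, is at most $c_1/(c_2-c_1)$ in every environment. Under the average cost criterion, the same bound holds for the ordinary probability. The bound is asymptotically sharp as $c_2/c_1\to\infty$, and it cannot in general be lowered to $c_1/c_2$. For wear distributions with finite, non-decreasing hazard rates, it holds up to a factor that is at most $4/3$ and that tends to one as $c_2/c_1\to\infty$ with the discount factor fixed.

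## 1 Introduction

Condition-based maintenance is adopted largely to prevent unplanned failures, yet its policies are usually chosen by minimizing cost. An operator who is handed such a policy will want to know what fraction of units it allows to fail unexpectedly. In a random environment, one would expect the answer to depend on the degradation rates, the switching dynamics, the failure level and the inspection frequency. Several of these are hard to estimate.

The aim of this work is to bound that fraction using the two replacement costs alone. We use the model of Ulukus, Kharoufeh and Maillart [11], where a Markov environment sets the rate of wear and a preventive replacement can be scheduled at each inspection. As in [11], a failure during a period for which replacement is already scheduled is not a reactive replacement, and we do not count it.

Optimal replacement under cumulative damage goes back to Taylor [10], Nakagawa [7] and Bergman [2]. When the increments are independent and identically distributed, the failure probability of a threshold policy is an overshoot probability and can be found by renewal theory. Moradi et al. [6] recently used renewal asymptotics to obtain near-optimal safety margins in that setting. For random environments, Waldmann [12], Özekici [8], Flory et al. [3] and Abdul-Malak and Kharoufeh [1] study the structure of optimal policies. The result closest to ours is Proposition 3 of [11]. It shows that the optimal policy never waits when the discounted probability of failing *in the next period* exceeds $c_1/c_2$. The same one-period comparison serves as a heuristic in predictive maintenance; see Kamariotis et al. [4] and Koutas and Straub [5]. We know of no environment-free bound on the risk that an optimal policy accumulates over a whole lifetime.

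Such a bound does not follow from the one-period result, because a unit that moves into milder conditions can face nearly the largest admissible risk several times. Nevertheless, we show that with exponential wear the discounted lifetime risk is at most $c_1/(c_2-c_1)$ (Theorem 2). If the discount factor $\lambda$ satisfies $\lambda c_2>c_1$, some environments give a risk above $c_1/c_2$ (Proposition 1), so the worst case is determined to within the factor $c_2/(c_2-c_1)$. Theorem 1 gives a slightly weaker bound for wear with non-decreasing hazard rate. No monotonicity is required of the environment, the rates or the thresholds. The proofs use standard envelope and rearrangement arguments together with a weighted inequality (Lemma 4) that appears to be new.

Sections 2 and 3 describe the degradation process and the decision problem. Section 4 contains the main results, Section 5 gives examples that mark their limits, and Section 6 concludes.

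## 2 Degradation Model

The environment at inspection epochs $n=0,1,\ldots$ is an irreducible Markov chain $\{J_n\}$ on $S=\{1,\ldots,m\}$ with transition matrix $P=[p_{ij}]$. Given this chain, the wear increments $Y_0,Y_1,\ldots$ are independent, and $Y_n$ has survival function $\bar F_i=e^{-\Lambda_i}$ when $J_n=i$. A new unit has degradation $0$, and it fails when its degradation reaches $\psi$. We write $S_n=Y_0+\cdots+Y_{n-1}$, and $\mathbb E_i$ for expectation given $J_0=i$.

We consider two classes of wear.

* **Exponential wear:** $\Lambda_i(y)=y/\rho_i$. This is the model of [11], with $\rho_i=r_i/q$ for degradation rate $r_i$ and inspection rate $q$. Every irreducible $P$ arises there, from the generator $q(P-I)$.
* **Increasing failure rate (IFR) wear:** $\Lambda_i(y)=\int_0^y h_i$, where the hazard rate $h_i$ is finite and non-decreasing. This includes exponential wear, and gamma or Weibull wear with shape at least one.

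IFR wear is assumed unless we say otherwise. The density $f_i=h_i\bar F_i$ is then bounded on $[0,\psi]$, and convexity of $\Lambda_i$ gives

$$t\,h_i(t)\ge\Lambda_i(t),\qquad \Lambda_i(t)-\Lambda_i(y)\ge (t-y)h_i(y),\qquad 0\le y\le t. \tag{1}$$

## 3 Markov Decision Process Formulation

In state $(x,i)$ with $x<\psi$, the decision maker either waits or pays $c_1$ to have a new unit at the next epoch. A unit found with $x\ge\psi$ is replaced at once at cost $c_2$. We measure costs in units of $c_1$ and put $c=c_2/c_1>1$. For a discount factor $\lambda<1$, the optimality equation of [11] is

$$V(x,i)=\min\Big\{1+\lambda\sum_j p_{ij}V(0,j),\ \lambda\sum_j p_{ij}\,\mathbb E_iV(x+Y_0,j)\Big\},\qquad x<\psi,$$

with $V(x,i)=c+V(0,i)$ for $x\ge\psi$. In terms of $U_i(x)=V(x,i)-V(0,i)$, it gives

$$D_i(x)\equiv\lambda\sum_j p_{ij}\,\mathbb E_iU_j(x+Y_0),\qquad
U_i(x)=\begin{cases}\min\{1,D_i(x)\}-\min\{1,D_i(0)\},&x<\psi,\\ c,&x\ge\psi.\end{cases} \tag{2}$$

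We let $\lambda=1$ stand for the long-run average cost criterion.

**Lemma 1** *For each $\lambda\in(0,1]$, system (2) has a solution in which each $D_i$ is non-decreasing and Lipschitz on $[0,\psi]$, and for which it is optimal to wait exactly when $D_i(x)<1$.*

*Proof.* For $\lambda<1$, the function $V(\cdot,i)$ is non-decreasing by Proposition 1 of [11], whose proof does not use the form of the wear distribution. With $\bar F_i=1$ on the negative half-line,

$$D_i(x)=\lambda\sum_j p_{ij}\int_{[0,\psi]}\bar F_i(y-x)\,\mathrm dU_j(y). \tag{3}$$

Each $\mathrm dU_j$ has total mass $c$, so $D_i$ has Lipschitz constant at most $c\,h_i(\psi)$.

By the Arzelà–Ascoli theorem, these solutions converge along some sequence $\lambda\uparrow1$ to a solution of (2) with $\lambda=1$. Put $g_i=\min\{1,D_i(0)\}$. Since $P$ is irreducible, there are a vector $v$ and a scalar $\gamma$ with $v+\gamma\mathbf 1=g+Pv$. By (2), $v_i+U_i(x)$ is a bounded solution of the average cost optimality equation with gain $\gamma$. The stated policy attains its minimum and is therefore optimal (see [9]). ∎

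We fix such a solution and call the resulting policy *the optimal policy*. For a unit in state $(x,i)$ with $x<\psi$, let $\tau\ge1$ be the epoch at which it is replaced under this policy. The object of study is

$$\pi(x,i)=\mathbb E\big[\lambda^\tau\,\mathbf 1\{\text{the replacement is reactive}\}\big].$$

For $\lambda=1$, this is the probability that the unit is eventually replaced reactively.

If $\lambda c\le1$, then $\pi\le\lambda\le1/c$ and our upper bounds are trivial. We therefore assume

$$L\equiv\ln(\lambda c)>0.$$

Then $D_i(\psi)=\lambda c>1$, and the policy waits exactly when $x<\ell(i)\equiv\min\{x\ge0:D_i(x)\ge1\}$. Let $\mathcal W=\{(x,i):0\le x\le\psi,\ D_i(x)\le1\}$. Since $D_i(x)\ge\lambda c\,\bar F_i(\psi-x)$,

$$\Lambda_i(\psi-x)\ge L\qquad\text{for }(x,i)\in\mathcal W. \tag{4}$$

For exponential wear, (4) reads $x\le\mu(i)\equiv\psi-L\rho_i$, which is the threshold bound of [11].

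## 4 Structural Results

We first relate the failure probability to the marginal cost of wear. Let $B_n=\min_{0\le t\le n}\{\ell(J_t)-S_t\}$. A unit that starts at level $y$ is left to wait at all of the epochs $0,\ldots,n$ if and only if $y<B_n$. Hence

$$\tilde\Phi_j(y)\equiv(c-1)\pi(y,j)=(c-1)\sum_{n\ge0}\lambda^{n+1}\,\mathbb E_j\big[\mathbf 1\{y<B_n\}\,\bar F_{J_n}(\psi-y-S_n)\big]. \tag{5}$$

Define $\tilde G_j(y)$ by the same series with $f_{J_n}$ in place of $\bar F_{J_n}$. Both functions are bounded, and both are taken to be zero for all $y\ge\ell(j)$. Next, set

$$H_i(x)=\lambda(c-1)\bar F_i(\psi-x),\qquad \Phi_i(x)=H_i(x)+\lambda\sum_j p_{ij}\,\mathbb E_i\tilde\Phi_j(x+Y_0).$$

The function $\Phi_i$ is continuous, because $Y_0$ has a density, and it equals $\tilde\Phi_i$ on $[0,\ell(i))$. On the same interval,

$$\tilde G_i(x)=\lambda(c-1)f_i(\psi-x)+\lambda\sum_j p_{ij}\,\mathbb E_i\tilde G_j(x+Y_0). \tag{6}$$

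**Lemma 2** *For every $j\in S$ and $y\in[0,\psi)$,*

$$\tilde G_j(y)\ge\frac{L\,\tilde\Phi_j(y)}{\psi-y}\qquad\text{and}\qquad\int_0^\psi\tilde G_j\le1. \tag{7}$$

*Moreover, for every $(x,i)\in\mathcal W$,*

$$H_i(x)+\lambda\sum_j p_{ij}\int_0^\infty\bar F_i(y)\,\tilde G_j(x+y)\,\mathrm dy+\int_x^\psi\tilde G_i\le1. \tag{8}$$

*Proof.* On $\{y<B_n\}$, the margin $t=\psi-y-S_n$ satisfies $\Lambda_{J_n}(t)\ge L$ by (4). Thus $h_{J_n}(t)\ge L/t\ge L/(\psi-y)$ by (1), which proves the first inequality.

By (2), the measure $\mathrm dU_j$ has density $D_j'\mathbf 1_{[0,\ell(j))}\ge0$ on $[0,\psi)$ and an atom of size at least $c-1$ at $\psi$. Differentiating (3) gives, for almost every $x$,

$$D_i'(x)\ge\lambda(c-1)f_i(\psi-x)+\lambda\sum_j p_{ij}\,\mathbb E_i\big[D_j'(x+Y_0)\,\mathbf 1\{x+Y_0<\ell(j)\}\big].$$

Iterating this inequality shows that $D_i'$ dominates every partial sum of the series for $\tilde G_i$. Therefore

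$$\mathrm dU_j(y)\ge\tilde G_j(y)\,\mathrm dy+(c-1)\,\delta_\psi(\mathrm dy).$$

Since $U_j(\psi-)\le1$, the second inequality follows. Substituting in (3) shows that the first two terms of (8) sum to at most $D_i(x)$. The third term is at most $U_i(\psi-)-U_i(x)=1-D_i(x)$. ∎

If $\mathcal W$ is empty, then $\pi\equiv0$. Otherwise $\mathcal W$ is compact, and we may set

$$M=\max_{(x,i)\in\mathcal W}\Phi_i(x),$$

so that $(c-1)\pi\le M$ everywhere. The next lemma shows that if $M>1$, the maximum occurs where the one-period bound (4) is nearly tight.

**Lemma 3** *Suppose $M>1$ is attained at $(x,i)\in\mathcal W$. Put $d=\Lambda_i(\psi-x)$ and $z=d-L\ge0$. Then*

$$z\le\min\{7/6,\ 3L/4\}\qquad\text{and}\qquad M\le1+\frac{z-1+e^{-z}}{L}.$$

*Proof.* Write $H=H_i(x)=e^{-z}-\lambda e^{-d}$. For $t=\Lambda_i(y)\in(0,d)$, define $\theta(t)=\sum_j p_{ij}\tilde\Phi_j(x+y)\in[0,M]$. By (7) and (1),

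$$\sum_j p_{ij}\tilde G_j(x+y)\ge\frac{L\,\theta(t)}{\psi-x-y}\ge\frac{L\,\theta(t)\,h_i(y)}{d-t}.$$

Changing variables from $y$ to $t$ in the definition of $\Phi_i$, in (7) and in (8), we obtain

$$M=H+\lambda\int_0^d\theta(t)e^{-t}\mathrm dt,\qquad \int_0^d\frac{L\theta(t)}{d-t}\,\mathrm dt\le1,\qquad H+\lambda\int_0^d\frac{L\theta(t)}{d-t}e^{-t}\mathrm dt\le1. \tag{9}$$

We bound $z$ first. Let $t_0=d(1-e^{-1/L})$ and $\theta_0=M\mathbf 1_{(0,t_0)}$, so that $\int_0^d L\theta_0(t)(d-t)^{-1}\mathrm dt=M>1$. The difference $\theta-\theta_0$ is non-positive before $t_0$ and non-negative after it, and $(d-t)e^{-t}$ is decreasing on $(0,d)$. Hence

$$\int_0^d(\theta-\theta_0)e^{-t}\mathrm dt\le(d-t_0)e^{-t_0}\int_0^d\frac{\theta-\theta_0}{d-t}\,\mathrm dt\le0.$$

Thus $M\le H+\lambda M(1-e^{-t_0})$. Because $M>1$, this implies

$$0\le1-e^{-z}<\lambda\big(1-e^{-t_0}-e^{-d}\big).$$

The bracket is positive, so the factor $\lambda$ may be dropped. This yields

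$$z+\eta(L)<t_0,\qquad\text{where }\eta(L)=-\ln(1-e^{-L}).$$

From $t_0<d$ we get $\eta(L)<L$, and so $L>\ln2>1/2$. The inequality $1-e^{-s}\le2s/(2+s)$ gives $t_0\le d/(L+\frac12)$, whence

$$z\,(L-\tfrac12)<L-(L+\tfrac12)\,\eta(L). \tag{10}$$

The function $\eta$ is convex, and its tangent at $\ln3$ gives $\eta(L)\ge0.95-L/2$. The right side of (10) is therefore at most $L^2/2+0.3L-0.475$. This is less than $\frac34L(L-\frac12)$, since $L^2/4-0.675L+0.475$ has negative discriminant. So $z\le3L/4$, which also gives $z\le7/6$ when $L\le14/9$.

When $L>14/9$, we have $(\frac72-L)e^L\le e^{5/2}<6L+3$. Together with $\eta(L)\ge e^{-L}$, this bounds the right side of (10) by $\frac76(L-\frac12)$, and again $z\le7/6$.

To bound $M$, subtract the third relation in (9) from the first. Let $T$ be a standard exponential variable, and put $R=(z-T)^+$. Jensen's inequality gives

$$M-1\le\lambda\int_0^d\theta(t)\,\frac{z-t}{d-t}\,e^{-t}\mathrm dt\le M\,\mathbb E\frac{R}{L+R}\le M\,\frac{\mathbb ER}{L+\mathbb ER}.$$

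Hence $M\le1+\mathbb ER/L$, and $\mathbb ER=z-1+e^{-z}$. ∎

This already yields a bound that does not depend on the environment.

**Theorem 1** *Suppose the wear is IFR, $\lambda\in(0,1]$ and $\lambda c_2>c_1$. Then for all $(x,i)\in[0,\psi)\times S$,*

$$\pi(x,i)\le\frac{c_1}{c_2-c_1}\left(1+\min\left\{\frac13,\ \frac1{2\ln(\lambda c_2/c_1)}\right\}\right).$$

*Proof.* We may assume $M>1$. The function $b(z)=z-1+e^{-z}$ is convex and increasing, with $b(0)=0$ and $b(7/6)<1/2$. By Lemma 3, $b(z)\le1/2$ and $b(z)\le3z/7\le L/3$. Now use $(c-1)\pi\le M\le1+b(z)/L$. ∎

For the rest of this section the wear is exponential, and our goal is to remove the extra factor. Let $\tilde\Phi_{jk}$ be the part of the series (5) with $J_n=k$, that is, the contribution of failures that occur in environment $k$. Then

$$\tilde\Phi_j=\sum_k\tilde\Phi_{jk},\qquad \tilde G_j=\sum_k\tilde\Phi_{jk}/\rho_k .$$

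Define measures on $(0,\infty)$ by

$$\nu_{jk}(A)=(c-1)\sum_{n\ge0}\lambda^{n+1}\,\mathbb E_j\big[\mathbf 1\{J_n=k,\ B_n\in A\}\,e^{-(\psi-B_n-S_n)/\rho_k}\big].$$

Since $B_n\le\ell(J_n)$, the measure $\nu_{jk}$ is concentrated on $(0,\mu(k)]$. By (5),

$$\tilde\Phi_{jk}(y)=\int_{b>y}e^{-(b-y)/\rho_k}\,\nu_{jk}(\mathrm db),\qquad y\ge0.$$

In particular $\nu_{jk}$ is finite, and its tail is

$$N_{jk}(x)\equiv\nu_{jk}((x,\infty))=\tilde\Phi_{jk}(x)+\frac1{\rho_k}\int_x^\infty\tilde\Phi_{jk}. \tag{11}$$

Averaging over one period in environment $i$ gives

$$\mathbb E_i\tilde\Phi_{jk}(x+Y_0)=\int_{b>x}\varphi(u,\beta)\,\nu_{jk}(\mathrm db),\qquad \mathbb E_iN_{jk}(x+Y_0)=\int_{b>x}(1-e^{-u})\,\nu_{jk}(\mathrm db), \tag{12}$$

where

$$u=\frac{b-x}{\rho_i},\qquad\beta=\frac{\rho_i}{\rho_k},\qquad\varphi(u,\beta)=\int_0^ue^{-\beta(u-t)}e^{-t}\,\mathrm dt.$$

With $d=(\psi-x)/\rho_i$, the constraint $x<b\le\mu(k)$ becomes

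$$0<u\le d-L/\beta. \tag{13}$$

The key step is a bound on the total mass of these measures, weighted by

$$\Omega(t)=\exp\big(-(\sqrt t-\sqrt L)^2\big).$$

**Lemma 4** *For exponential wear, every $i\in S$ and every $x\in[0,\psi)$,*

$$\sum_k\Omega\Big(\frac{\psi-x}{\rho_k}\Big)N_{ik}(x)\le1.$$

*Proof.* Fix $x$ and write $\Omega_k=\Omega((\psi-x)/\rho_k)$. Choose $i$ to maximize the sum, and call the maximum $K$. If $x\ge\ell(i)$, then $K=0$, so suppose $x<\ell(i)$. Only states $k$ with $(\psi-x)/\rho_k\ge L$ contribute. These include $i$, and among them $\Omega_k$ increases with $\rho_k$.

Because $\bar F_i=\rho_if_i$, equation (6) shows that the first two terms of (8) sum to $\rho_i\tilde G_i(x)$. With $\beta_k=\rho_i/\rho_k$, inequality (8) therefore reads

$$\sum_k\big[N_{ik}(x)-(1-\beta_k)\tilde\Phi_{ik}(x)\big]\le1.$$

Multiplying by $\Omega_i$ and comparing with the definition of $K$, we obtain

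$$K\le\Omega_i+\sum_k\big[(\Omega_k-\Omega_i)N_{ik}(x)+\Omega_i(1-\beta_k)\tilde\Phi_{ik}(x)\big]. \tag{14}$$

Terms with $\beta_k\ge1$ are non-positive. Consider a term with $\beta=\beta_k<1$. Then $k\ne i$, so

$$\tilde\Phi_{ik}(y)\le\lambda\sum_jp_{ij}\,\mathbb E_i\tilde\Phi_{jk}(y+Y_0),$$

with equality for $y<\ell(i)$. By (11), the same inequality holds with $N$ in place of $\tilde\Phi$. Now apply (12) and the identity $(1-\beta)\varphi(u,\beta)=e^{-\beta u}-e^{-u}$. The $k$th term of (14) is at most $\lambda\sum_jp_{ij}\int_{b>x}I\,\nu_{jk}(\mathrm db)$, where

$$\begin{aligned}
I&=(\Omega_k-\Omega_i)(1-e^{-u})+\Omega_i(e^{-\beta u}-e^{-u})\\
&=\Omega_k(1-e^{-u})-\Omega_i(1-e^{-\beta u})\\
&\le\Omega_k\big(1-\Omega_i+\Omega_ie^{-\beta u}-e^{-u}\big).
\end{aligned}$$

The last step uses $\Omega_k\le1$. By (13),

$$(1-\beta)u\le d+L-\beta d-L/\beta\le(\sqrt d-\sqrt L)^2=-\ln\Omega_i .$$

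Hence $\Omega_ie^{-\beta u}\le e^{-u}$, and $I\le\Omega_k(1-\Omega_i)$. Substituting in (14) gives $K\le\Omega_i+(1-\Omega_i)K$. Since $\Omega_i>0$ and $K$ is finite, $K\le1$. ∎

One elementary inequality remains.

**Lemma 5** *Let $0<z\le\min\{7/6,\,3L/4\}$, $d=L+z$ and $\kappa=L/d$. If $\beta>0$ and $u$ satisfy (13), then*

$$(1-\kappa\beta)\,\varphi(u,\beta)\le(1-\kappa)(1-e^{-z})\,\Omega(\beta d).$$

*Proof.* Condition (13) forces $\beta>\kappa$, and we may assume $\beta<1/\kappa$. Put $s=\sqrt\beta$. The ratio $\varphi/u$ is the average of $e^{-t}$ between $\beta u$ and $u$. Since $e^{-t}\le(1+t/2)^{-2}$,

$$\varphi(u,\beta)\le\frac{u}{(1+u/2)(1+\beta u/2)}\le\frac u{1+su}.$$

The last expression increases with $u$, so it suffices to bound it at $u=d-L/\beta$. Let

$$C=\frac{d+L}{2\sqrt{Ld}},\qquad \xi=\Big(s-\frac1s\Big)\frac{\sqrt{Ld}}z .$$

From $\sqrt\kappa<s<1/\sqrt\kappa$ we get $|\xi|<1$ and $2\le s+1/s\le2C$. From $d\le7L/4$ we get $1\le C<1.04$. Let $\sigma=\xi$ if $\xi\ge0$, and $\sigma=1.04\,\xi$ otherwise. Direct substitution gives

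$$(1-\kappa\beta)u=\frac{z^2}{d}(1-\xi^2),\qquad su=Cz\xi+\frac z2\Big(s+\frac1s\Big)\ge z(1+\sigma),$$

$$0\le\sqrt{\beta d}-\sqrt L=\frac{\xi z}{2\sqrt L}+\frac{\sqrt d}2\Big(s+\frac1s\Big)-\sqrt L\le\frac{(1+\xi)z}{2\sqrt L}.$$

Since $1-\kappa=z/d$ and $z^2/(4L)\le3z/16$, it is enough to prove

$$(1-\xi^2)\,\frac z{1-e^{-z}}\,\exp\Big(\frac{3z(1+\xi)^2}{16}\Big)\le1+z(1+\sigma) \tag{15}$$

for all $|\xi|<1$ and $0<z\le7/6$.

For fixed $\xi$, the left side is a product of positive, non-decreasing, convex functions of $z$, and the right side is affine in $z$. So only the endpoints need checking. As $z\downarrow0$, inequality (15) becomes $1-\xi^2\le1$.

At $z=7/6$, we have $z/(1-e^{-z})<1.7$ and $1.7\,e^{7/32+0.01}<13/6$. Using $1-\xi^2\le e^{-\xi^2}$, it remains to show that

$$\frac{7\xi}{16}-\frac{25\xi^2}{32}-\ln\Big(1+\frac{7\sigma}{13}\Big)\le0.01 .$$

For $\xi\ge0$, the left side is non-positive because $\ln(1+w)\ge w-w^2/2$. For $\xi=-w$ with $0<w<1$, the power series of the logarithm and the bound $-\ln0.44<0.86$ give $-\ln(1-0.56w)\le0.56w+0.3w^2$. The left side is then at most $0.1225w-0.48w^2<0.01$. ∎

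We can now prove the main result.

**Theorem 2** *Suppose the wear is exponential and $\lambda\in(0,1]$. Then for every environment and all $(x,i)\in[0,\psi)\times S$,*

$$\pi(x,i)\le\frac{c_1}{c_2-c_1}.$$

*Proof.* Suppose $M>1$. Take $(x,i)$, $d$ and $z$ as in Lemma 3, and put $H=H_i(x)\le e^{-z}$, $\kappa=L/d$ and $\beta_k=\rho_i/\rho_k$. By (12) and (8),

$$M=H+\lambda\sum_{j,k}p_{ij}\int_{b>x}\varphi(u,\beta_k)\,\nu_{jk}(\mathrm db),\qquad
1\ge H+\lambda\sum_{j,k}p_{ij}\int_{b>x}\beta_k\,\varphi(u,\beta_k)\,\nu_{jk}(\mathrm db).$$

Subtracting $\kappa$ times the second relation from the first gives

$$M\le H+\kappa(1-H)+\lambda\sum_{j,k}p_{ij}\int_{b>x}(1-\kappa\beta_k)\,\varphi(u,\beta_k)\,\nu_{jk}(\mathrm db).$$

If $z=0$, then $\kappa=1$ and (13) forces $\beta_k>1$, so $M\le1$. If $z>0$, Lemma 3 supplies the hypotheses of Lemma 5. Since $\beta_kd=(\psi-x)/\rho_k$, Lemmas 5 and 4 bound the last term by

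$$(1-\kappa)(1-e^{-z})\sum_jp_{ij}\sum_k\Omega\Big(\frac{\psi-x}{\rho_k}\Big)N_{jk}(x)\le(1-\kappa)(1-H).$$

Again $M\le1$. Both cases contradict $M>1$, so $(c-1)\pi\le M\le1$. ∎

The next result shows that Theorem 2 is asymptotically sharp as $c_2/c_1\to\infty$, and that its denominator cannot be replaced by $c_2$.

**Proposition 1** *For every $\lambda\in(0,1]$ and all costs with $\lambda c_2>c_1$, there is a three-state environment with exponential wear in which $\pi(0,1)>c_1/c_2$.*

*Proof.* Let $p_{12}=p_{23}=p_{31}=1$. For $z,t>0$, take

$$\rho_1=\frac\psi{L+z},\qquad\rho_2=\frac\psi{L+t},\qquad\rho_3=\frac\psi L .$$

Then $D_3(0)\ge1$, so $\ell(3)=0$ and $U_3=0$ on $[0,\psi)$. Consequently $D_2(y)=e^{y/\rho_2-t}$ and $\ell(2)=\mu(2)=t\rho_2$. Moreover, $c\,\pi(y,2)=D_2(y)$ for $y<\ell(2)$. With $\beta=(L+t)/(L+z)$ and $u=t/\beta$, equation (2) gives

$$D_1(0)=e^{-z}+\lambda\big[\varphi(u,\beta)+e^{-u}-e^{-t}-e^{-L-z}(1-e^{-t})\big].$$

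If the unit waits in state $(0,1)$, then

$$c\,\pi(0,1)=e^{-z}+\lambda\,\varphi(u,\beta). \tag{16}$$

Choose $z=(\lambda-\frac1{2c})t$ and let $t\downarrow0$. Both $u$ and $\varphi(u,\beta)$ equal $t+O(t^2)$, and $\lambda e^{-L}=1/c$. Thus $D_1(0)=1-t/(2c)+O(t^2)<1$, so waiting is optimal. By (16), $c\,\pi(0,1)=1+t/(2c)+O(t^2)>1$. ∎

Theorem 2 also limits the effect of the reactive surcharge $\Delta=c_2-c_1$ on the optimal cost. For fixed $c_1$, let $\gamma(\Delta)$ denote the optimal average cost per period.

**Corollary 1** *Suppose the wear is exponential and the criterion is average cost. Under the optimal policy:*

1. *the upper limit of the fraction of replacements that are reactive is almost surely at most $c_1/\Delta$;*
2. *surcharges account for at most half of $\gamma(\Delta)$.*

*Furthermore, $\gamma(K\Delta)\le\sqrt K\,\gamma(\Delta)$ for every $K\ge1$.*

*Proof.* Given the history at its installation, each unit is replaced reactively with probability at most $c_1/\Delta$. The first claim follows from the strong law for bounded martingale differences.

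Suppose $A_n$ replacements occur in the first $n$ periods, of which $R_n$ are reactive. The same conditional bound gives $\Delta\,\mathbb ER_n\le c_1(1+\mathbb EA_n)$. The total cost is $c_1A_n+\Delta R_n$, which proves the second claim.

Keeping the same policy when the surcharge rises to $(1+\delta)\Delta$ shows that $\gamma((1+\delta)\Delta)\le(1+\delta/2)\gamma(\Delta)$. Apply this $n$ times with $(1+\delta)^n=K$, and let $n\to\infty$. ∎

## 5 Examples

Three examples show what optimality, discounting and the wear assumption each contribute.

**Example 1:** Consider the myopic policy that waits whenever $x<\mu(i)$. It obeys the one-period bound (4). In the environment of Proposition 1, its discounted lifetime risk is given by (16) for every $z>0$. Take $t=1$ and let $z\downarrow0$. For $\lambda=1$ and $c=100$, the risk tends to about $0.0133$, whereas Theorem 2 guarantees at most $1/99\approx0.0101$ for the optimal policy. As $c\to\infty$, the right side of (16) tends to $1+\lambda/e$. Thus the one-period bound alone does not imply Theorem 2.

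**Example 2:** For $\lambda<1$, the factor $\lambda^\tau$ cannot be removed from the definition of $\pi$. In the environment of Proposition 1, insert a calm state $0$ between states $1$ and $2$, with $p_{10}=1$, $p_{00}=1-\epsilon$, $p_{02}=\epsilon$ and $\rho_0=\epsilon^2$. The thresholds $\ell(2)$ and $\ell(3)$ do not change. Iterating (2) $n$ times gives

$$D_0(y)\le c\,\big[\lambda^n+n\epsilon+\mathbb P(y+\epsilon^2\Gamma_n\ge\psi)\big],$$

where $\Gamma_n$ is a sum of $n$ independent standard exponential variables. Hence $D_0(y)\to0$ as $\epsilon\downarrow0$ for each $y<\psi$. It follows that $\ell(0)\to\psi$ and $D_1(0)\to e^{-z}<1$.

The mean wear during the calm spell is only $\epsilon$. Starting from $(0,1)$, the undiscounted probability of a reactive replacement therefore has lower limit at least $e^{-L}[e^{-z}+\varphi(u,\beta)]$. For $t=1$, small $z$ and large $c$, this is close to $(1+1/e)/(\lambda c)$ and exceeds $1/(c-1)$. The discounted policy ignores a risk that lies beyond a long calm spell.

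**Example 3:** Some condition on the wear is necessary. Take one environment state and $\lambda=1$. Let the wear be $2\psi$ with probability $p\in(0,1/c)$, and $0$ otherwise. A period of waiting costs $cp<1$ in expectation, so preventive replacement is never worthwhile. Every unit is eventually replaced reactively, however large $c$ is.

## 6 Conclusions

For exponential wear, the cost ratio alone limits the lifetime risk that the optimal policy accepts, and the limit $c_1/(c_2-c_1)$ is asymptotically the best possible. This gives a direct way to meet a reliability target. To keep the long-run fraction of reactive replacements at or below $\varepsilon$, it suffices to solve the average cost problem with $c_2=c_1(1+1/\varepsilon)$. For IFR wear, $c_2=c_1(1+\frac4{3\varepsilon})$ suffices.

Several questions remain open. We have not shown that the extra factor in Theorem 1 can be removed for all IFR wear, and we have not located the exact worst case between $c_1/c_2$ and $c_1/(c_2-c_1)$ for exponential wear. Example 2 also leaves open how large the undiscounted risk of a discounted optimal policy can be.
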